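# Side Information Meets Parallel Compressed Sensing: Bounds on the Number of Permutations Needed for a Nearly Optimal RIP Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel compressed sensing, an $M\times N$ signal with $s$ nonzero entries is permuted and then sampled column by column. The required order of the restricted isometry property (RIP) is the largest column sparsity. We ask how many pre-defined permutations are needed so that, for every support, one of them brings this order down to $(1+\epsilon)s/N$. Let $\Delta=\ln(eMN/s)$. For fixed $\epsilon$, we show that the answer is
$$(1+o(1))\,\frac{N\Delta}{(1+\epsilon)\ln(1+\epsilon)-\epsilon},$$
provided that $s/(N\ln N)\to\infty$, $\Delta\to\infty$ and $\Delta=o(N^{1/5})$. In this regime, permuting each row at random is optimal, including the leading constant.

For two columns it is not optimal. The random bound is $O(\Delta\epsilon^{-2})$, whereas for small $\epsilon$ and $s\ge C\epsilon^{-4/3}\ln(1/\epsilon)$ we show that $O(\Delta\epsilon^{-5/3})$ permutations suffice, and $O(\Delta\epsilon^{-3/2})$ with zero padding. For small $\epsilon$, $\Delta\ge3\ln(N/\epsilon)$ and $s\ge10N\epsilon^{-2}\ln(\Delta/\epsilon)$, we also prove lower bounds in which the exponent of $1/\epsilon$ is $2$ for permutations within rows and $2-4/(N+1)$ in general. New bounds for somewhere extractors follow. The optimal exponent for two columns remains open.

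**Index Terms:** Compressed sensing, parallel processing, permutation, side information, hashing, somewhere extractors.

## I. Introduction

Compressed sensing (CS) recovers a sparse vector $\mathbf x$ from a short measurement vector $\mathbf y=\mathbf{Ax}$ [1]. If the sensing matrix $\mathbf A$ has restricted isometry constant $\delta_{2r}<\sqrt2-1$, then $\ell_1$-norm minimization recovers every $r$-sparse vector [2]. This condition is called here the restricted isometry property (RIP) of order $r$.

For large signals, Fang, Vorobyov, Jiang and Taheri [3] propose *parallel CS*. The signal is arranged as an $M\times N$ matrix, and each column is sampled with the same $\mathbf A$ and reconstructed separately. Their guarantees require an RIP order equal to the largest column sparsity, which they reduce by permuting the entries. An optimal permutation of an $s$-sparse signal gives order $\lceil s/N\rceil$, but it depends on the support. They therefore use a pre-defined zigzag permutation, which needs no communication and works under a model for the support. When no model is available, it is proposed in [4] to permute each row at random.

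A single pre-defined permutation cannot help in the worst case, since some support puts $\min\{s,M\}$ entries in one column. However, an encoder that sees the coefficients, such as the video encoder of [3], can select a permutation from a pre-defined *codebook* and send its index. This paper studies how far the RIP order can be reduced with a codebook of a given size.

Related set systems are known in combinatorics. Families that divide every $s$-set as evenly as possible are the splitters of [5]. For two parts and even $s\le n/2$, where $n$ is the size of the ground set, the minimum size is known to lie between $\Omega(s)$ and $O(s^{3/2}\log n)$ [6], [7]. Families that allow a constant-factor overload are studied as $c$-ideal hash families in [8]. We are not aware of an earlier lower bound that matches the probabilistic upper bound in the regime considered here.

The dependence on a small tolerance $\epsilon$ has been studied for randomness extractors. Put $\Delta=\ln(en/s)$. If the imbalance must be at most $\epsilon$ *on average* over the family, then order $\Delta/\epsilon^2$ members are necessary [9]. A codebook needs only *one* good member, as does a somewhere extractor. For these, Aggarwal, Guo, Obremski, Ribeiro and Stephens-Davidowitz [10] prove the lower bound $\Omega(\Delta/\epsilon)$. For two parts they give a construction of size $O(n/(s\epsilon))$, related to Knuth's balancing method [11], [12]. That construction improves on the probabilistic bound $O(\Delta/\epsilon^2)$ only for rather dense supports.

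This paper makes three contributions.

First, we find the minimum codebook size, with its leading constant, for fixed $\epsilon$ and many columns, under the growth conditions of Proposition 1. These conditions hold, for example, when $M=N$ and $s=\lfloor N^a\rfloor$ with $1<a<2$. The random permutations of [4] attain the minimum asymptotically.

Second, for two columns and $s\ge C\epsilon^{-4/3}\ln(1/\epsilon)$, we reduce the exponent of $1/\epsilon$ from $2$ to $5/3$, and to $3/2$ with zero padding. These bounds hold however small $s/n$ is.

Third, we prove two limits on such savings for small $\epsilon$, when $n/s$ and $s/N$ are large enough. Permutations within rows cannot reduce the exponent, and no codebook can reduce it below $2-4/(N+1)$.

Section II defines codebooks and gives the lower bounds. Section III treats two columns, Section IV applies the results to somewhere extractors, and Section V concludes. The longer proofs are in the appendices.

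## II. Permutation Codebooks

Let $\Omega$ be the set of $n=MN$ positions, where $N\ge2$, and let $1\le s\le n$. Write $[N]=\{1,\dots,N\}$ and
$$k=s/N,\qquad \Delta=\ln(en/s),\qquad h(\epsilon)=(1+\epsilon)\ln(1+\epsilon)-\epsilon .$$
A *support* is a set $S\subseteq\Omega$ with $|S|\le s$. There are at most $e^{s\Delta}$ supports. The letters $c$, $C$ and $\epsilon_0$ denote positive absolute constants.

Only the destination column of each entry affects the RIP order. We therefore identify a permutation with a map $f:\Omega\to[N]$ whose *columns* $f^{-1}(j)$ all have size $M$.

**Definition 1:** *A codebook $f_1,\dots,f_T$ is $\epsilon$-optimal if, for every support $S$, some $t$ satisfies*
$$\max_j|S\cap f_t^{-1}(j)|\le(1+\epsilon)k .$$
*Its minimum size is denoted by $T^*$. The minimum is denoted by $T^*_{\rm row}$ if every entry must stay in its row, and by $T^*_{\rm pad}$ if arbitrary maps $\Omega\to[N]$ are allowed.*

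An arbitrary map can be realized by a permutation after zero rows are appended. Clearly,
$$T^*_{\rm pad}\le T^*\le T^*_{\rm row}.$$
With an $\epsilon$-optimal codebook and $\lceil\log_2T\rceil$ bits of side information, the guarantees of [3, Lemmas 2 and 3] hold for every signal under the RIP of order $\lfloor(1+\epsilon)k\rfloor$. For a compressible signal, $S$ is the support of its best $s$-term approximation.

### A. Standard Probabilistic Results

**Lemma 1:** *Suppose that a random object fails on each of at most $e^a$ inputs with probability at most $e^{-b}$, where $b>0$. Then there are $\lfloor a/b\rfloor+1$ realizations such that at least one succeeds on each input.*

*Proof:* For that many independent copies, the expected number of inputs on which all copies fail is less than one. ∎

**Lemma 2:** *If $kh(\epsilon)>\ln N$, then*
$$T^*_{\rm row}\le1+\frac{s\Delta}{kh(\epsilon)-\ln N}. \tag{1}$$

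*Proof:* Permute the entries of each row uniformly and independently, as in [4]. For a fixed support, the sparsity of a column is a sum of independent Bernoulli variables with total mean at most $k$. By the Chernoff bound, some column exceeds $(1+\epsilon)k$ with probability at most $Ne^{-kh(\epsilon)}$. Now apply Lemma 1. ∎

For $\epsilon\le1$ and $kh(\epsilon)\ge2\ln N$, the bound (1) is $O(N\Delta/\epsilon^2)$.

An *$s$-source* is a probability distribution $\nu$ on $\Omega$ with $\nu(\omega)\le1/s$ for all $\omega$. Sources can be rounded to supports when
$$k\ge10\,\epsilon^{-2}\ln(\Delta/\epsilon). \tag{2}$$

**Lemma 3:** *Assume $\epsilon\le1/4$ and (2). Let $f_1,\dots,f_T$ be an $\epsilon$-optimal codebook of arbitrary maps with $T\le\Delta/\epsilon^2$. Then, for every $s$-source $\nu$, some $t$ satisfies $\max_j\nu(f_t^{-1}(j))<(1+4\epsilon)/N$.*

*Proof:* Suppose that every $f_t$ has a column of mass at least $(1+4\epsilon)/N$. Put each $\omega$ in $S$ independently with probability $(1-\epsilon)s\nu(\omega)$. Each of these $T$ columns receives at least $(1+2\epsilon)k$ points in expectation.

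By the Chernoff bounds, such a column receives at most $(1+\epsilon)k$ points with probability at most $e^{-\epsilon^2k/3}$. The same bound holds for the event $|S|>s$. Since $T+1\le(\Delta/\epsilon)^3$, condition (2) shows that some outcome avoids all $T+1$ events. This contradicts $\epsilon$-optimality. ∎

### B. New Lower Bounds

The first result shows that (1) is asymptotically exact for many columns.

**Proposition 1:** *Fix $\epsilon>0$. Suppose that $N\to\infty$, $k/\ln N\to\infty$, $\Delta\to\infty$ and $\Delta=o(N^{1/5})$. Then both $T^*$ and $T^*_{\rm row}$ equal*
$$(1+o(1))\,\frac{N\Delta}{h(\epsilon)} .$$

*Proof:* The proof is given in Appendix A. ∎

Equivalently, for fixed $\tau>0$ in this regime, the smallest RIP order that $\lfloor\tau N\Delta\rfloor$ permutations can guarantee is $(1+h^{-1}(1/\tau)+o(1))s/N$.

We next allow any $N\ge2$ and consider small $\epsilon$.

**Lemma 4:** *Let $\epsilon\le\epsilon_0$, $\Delta\ge2\ln(1/\epsilon)$ and $T\le c(\Delta/\epsilon^2)^{(N-1)/(N+1)}$. For any maps $f_1,\dots,f_T:\Omega\to[N]$, there is an $s$-source $\nu$ such that*
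$$\sum_{j=1}^N\left|\nu(f_t^{-1}(j))-\frac1N\right|\ge8\epsilon\qquad\text{for every }t. \tag{3}$$

*Proof:* The proof is given in Appendix B. ∎

**Proposition 2:** *If $\epsilon\le\epsilon_0$, $\Delta\ge2\ln(1/\epsilon)$ and (2) holds, then*
$$T^*\ge T^*_{\rm pad}\ge c\,(\Delta/\epsilon^2)^{(N-1)/(N+1)} .$$

*Proof:* The positive deviations in (3) sum to at least $4\epsilon$. Hence every $f_t$ has a column of mass at least $(1+4\epsilon)/N$. Taking $c\le1$, Lemma 3 shows that a codebook as small as in Lemma 4 cannot be $\epsilon$-optimal. ∎

For permutations within rows we use the following theorem of Alon [13]. If an $m\times m$ real matrix has unit diagonal and off-diagonal entries of magnitude at most $\gamma$, where $m^{-1/2}\le\gamma<1/4$, then its rank is at least $c\ln m/(\gamma^2\ln(1/\gamma))$. Combining duality with a rank bound, as we do below, is in the spirit of [14].

**Proposition 3:** *If $\epsilon\le\epsilon_0$, $\Delta\ge3\ln(N/\epsilon)$ and (2) holds, then*
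$$T^*_{\rm row}\ge\frac{c\,\Delta}{N\epsilon^2\ln(1/\epsilon)} .$$

*Proof:* Consider an $\epsilon$-optimal codebook of permutations within rows. We may assume $T\le\Delta/\epsilon^2$.

Fix $\omega\in\Omega$. By Lemma 3, every $s$-source gives mass less than $(1+4\epsilon)/N$ to at least one of the $T$ columns $f_t^{-1}(f_t(\omega))$. The minimax theorem therefore gives a probability vector $(a_t(\omega))_{t\le T}$ such that
$$H(\omega,\omega')=\frac1{N-1}\sum_{t=1}^Ta_t(\omega)\big(N\,\mathbf 1\{f_t(\omega')=f_t(\omega)\}-1\big)$$
satisfies $\sum_{\omega'}\nu(\omega')H(\omega,\omega')<4\epsilon/(N-1)$ for every $s$-source $\nu$. In particular, fewer than $s$ positions $\omega'$ have $H(\omega,\omega')\ge4\epsilon/(N-1)$.

Each $f_t$ is a bijection on each signal row, so $H(\omega,\cdot)$ sums to zero on each signal row. On a row containing none of the exceptional positions, it follows that $|H(\omega,\cdot)|\le4\epsilon$.

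Restrict both arguments of $H$ to the first signal column. The resulting $M\times M$ matrix has unit diagonal. Its rank is at most $TN$, because its rows lie in the span of the functions $N\mathbf 1\{f_t=j\}-1$. Each of its rows has fewer than $s$ entries of magnitude above $4\epsilon$.

Join two distinct indices if either of the two corresponding entries exceeds $4\epsilon$ in magnitude. This graph has average degree at most $2s-2$, so Turán's theorem gives an independent set of size $m\ge M/(2s)$. Moreover,
$$\ln(M/s)=\Delta-\ln(eN)\ge2\Delta/3\ge2\ln(1/\epsilon).$$
Thus Alon's theorem applies to this principal submatrix with $\gamma=4\epsilon$. It gives $TN\ge c\Delta/(\epsilon^2\ln(1/\epsilon))$. ∎

For fixed $N$, under these assumptions, (1) is therefore optimal among permutations within rows up to a factor $O(\ln(1/\epsilon))$.

## III. Codebooks for Two Columns

Let $N=2$ and label the columns by $\pm1$. Write $f(S)=\sum_{\omega\in S}f(\omega)$. The larger column sparsity is $(|S|+|f(S)|)/2$. We say that $f$ *balances* $S$ if $|f(S)|\le\epsilon s$. Since column sparsities can only grow with $S$, a codebook is $\epsilon$-optimal if it balances every support of size exactly $s$.

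### A. Short Paths of Permutations

Knuth's method [11], [12] rests on the following observation. If a sequence of values $f(S)$ changes sign and its steps have magnitude at most $2\epsilon s$, then some member balances $S$.

A random path from $f$ to $-f$ with order $1/\epsilon$ steps has a step that is too large with probability $e^{-\Omega(\epsilon s)}$. Lemma 1 then calls for order $\Delta/\epsilon$ paths, which only recovers the bound $O(\Delta/\epsilon^2)$. However, a permutation that balances $S$ *badly* gives a direction in which $f(S)$ changes quickly. A much shorter path can then be used.

**Lemma 5:** *Let $\epsilon\le1/2$, $\epsilon\le\beta\le1$ and $\epsilon\beta s\ge C\ln(1/\epsilon)$. For every permutation $g$, there is a random list of at most $5\sqrt{\beta/\epsilon}$ permutations with the following property. Each support $S$ with $\beta s\le|g(S)|\le2\beta s$ is balanced by a member of the list, except with probability at most $e^{-\epsilon\beta s/16}$.*

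*Proof:* Match the positions where $g=1$ with those where $g=-1$. Let $x_i\in\{0,\pm1\}$ be the contribution of pair $i$ to $g(S)$. At most $s$ of the $x_i$ are nonzero.

Draw independent variables $U_i$ uniformly from $[-1,1]$. For $|\theta|\le1$, let $f_\theta$ equal $g$ on pair $i$ if $U_i\le\theta$, and $-g$ otherwise. Each $f_\theta$ has two columns of equal size, and
$$\mathrm E f_\theta(S)=\theta g(S).$$
Put $J=\lceil\sqrt{\beta/\epsilon}\,\rceil$ and $d=\epsilon/(2\beta)$, so that $\tfrac12\sqrt{\epsilon/\beta}\le Jd\le1$. The list consists of $f_{jd}$ for the integers $-J\le j\le J$.

The means at the two endpoints have opposite signs and magnitude at least $\tfrac12\sqrt{\epsilon\beta}\,s$. By Hoeffding's inequality, each endpoint has the sign of its mean except with probability at most $e^{-\epsilon\beta s/8}$.

One step equals $2\sum_ix_i\mathbf 1\{\theta<U_i\le\theta+d\}$. Its mean has magnitude $d|g(S)|\le\epsilon s$, and its variance is at most $2ds=\epsilon s/\beta$. The centered summands are bounded by $2$. By Bernstein's inequality, the step exceeds $2\epsilon s$ in magnitude with probability at most
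$$2\exp\left(-\frac{\epsilon^2s^2}{2(\epsilon s/\beta+2\epsilon s/3)}\right)\le2e^{-\epsilon\beta s/8}.$$
The total failure probability is at most $(4J+2)e^{-\epsilon\beta s/8}$. This is at most $e^{-\epsilon\beta s/16}$ when $C$ is large enough. ∎

### B. Codebooks Smaller than the Random Bound

**Proposition 4:** *Let $N=2$ and $\epsilon\le\epsilon_0$.*

1. *If $s\ge C\epsilon^{-1}\ln(1/\epsilon)$, then $T^*_{\rm pad}\le C\Delta\epsilon^{-3/2}$. Padding to $2M$ rows suffices.*
2. *If $s\ge C\epsilon^{-4/3}\ln(1/\epsilon)$, then $T^*\le C\Delta\epsilon^{-5/3}$.*

*Proof:* For the first statement, place the whole signal in the first column of an $n\times2$ matrix whose second column is zero. The identity permutation $g$ of this matrix has $|g(S)|=s$ whenever $|S|=s$. Apply Lemma 5 with $\beta=1$, and then Lemma 1. This gives at most $1+16\Delta/\epsilon$ lists, each of size at most $5\epsilon^{-1/2}$.

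The second statement is proved in Appendix C. ∎

Without padding, the badly balancing permutation has to come from the support itself. We divide the rows into $L$ blocks. If no block holds more than twice its share of $S$, paths inside single blocks suffice, at total cost $O(\Delta/(L\epsilon^2))$. Otherwise, sending whole blocks to random columns gives imbalance at least $s/L$ with constant probability. Lemma 5 then applies, at total cost $O(\sqrt L\,\Delta\epsilon^{-3/2})$. The two costs agree when $L$ has order $\epsilon^{-1/3}$.

The second case moves entries between rows. In the range of Proposition 3, this cannot be avoided.

## IV. Example of Application to Somewhere Extractors

Maps $f_1,\dots,f_T:\Omega\to[N]$ form a *somewhere extractor* with error $\epsilon$ if every $s$-source is sent by some $f_t$ to within total variation distance $\epsilon$ of uniform [10]. Here $T$ is the number of seeds, $\log_2s$ is the min-entropy, and $\log_2N$ is the output length.

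**Proposition 5:** *Let $\epsilon\le\epsilon_0$.*

1. *If $N=2$ and $s\ge C\epsilon^{-2}\ln(\Delta/\epsilon)$, there is a somewhere extractor with $O(\Delta\epsilon^{-3/2})$ seeds.*
2. *If $\Delta\ge2\ln(1/\epsilon)$, every somewhere extractor has at least $c(\Delta/\epsilon^2)^{(N-1)/(N+1)}$ seeds. If also $N\ge\ln(\Delta/\epsilon^2)$, it has $\Omega(\Delta/\epsilon^2)$ seeds.*

*Proof:* Apply the first part of Proposition 4 and then Lemma 3, both with $\epsilon/2$ in place of $\epsilon$. For every $s$-source, some map gives both outputs probability less than $1/2+\epsilon$. This proves the first statement.

The second follows from Lemma 4, since $x^{-2/(N+1)}\ge e^{-2}$ when $N\ge\ln x$. ∎

For example, let $n/s=\epsilon^{-2}$ with $s$ large. The bounds of [10] and the probabilistic method place the exponent of $1/\epsilon$ between $1$ and $2$ for each fixed output length. By Proposition 5, it is at most $3/2$ for one output bit, at least $6/5$ for two bits, and at least $14/9$ for three bits. Thus the exponent depends on the output length, which is not the case for strong extractors [9].

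## V. Conclusion and Discussion

The number of permutations needed for a nearly optimal RIP order in parallel CS has been studied without any model for the support. In the many-column regime of Proposition 1, this number has been determined asymptotically, and random permutations within rows attain it. For two columns, under the assumptions of Propositions 3 and 4, moving entries between rows saves a power of $1/\epsilon$.

The lower bounds concern the RIP order required by the column-wise guarantees of [3]. They do not bound the number of measurements for other decoders. The constructions are probabilistic, and they assume that the encoder can inspect the support.

The optimal exponent for general permutations with fixed $N$ has not been determined. In particular, we do not know whether $5/3$ and $3/2$ are optimal for two columns, or whether any exponent below $2$ is possible for three.

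## Appendix A: Proof of Proposition 1

The upper bound is (1). For the lower bound, fix $0<\eta<1$ and take any
$$T=\lfloor(1-\eta)N\Delta/h(\epsilon)\rfloor$$
permutations, with repetitions allowed. Let $r=\lfloor(1+\epsilon)k\rfloor+1$. Since $\Delta\to\infty$, eventually $r\le M$. A set *overloads* $f_t$ if it has at least $r$ points in one column of $f_t$. We construct a support $S$ that overloads every $f_t$. Implied constants may depend on $\epsilon$ and $\eta$.

Step 2 below uses a random center, as in the converse for list decoding [15] and the lower bound of [9]. By itself, that argument gives an overload only on average over $t$. Steps 1, 3 and 4 turn it into an overload for every $t$.

Fix $\epsilon'>\epsilon$ and $\gamma<1$ such that
$$(1-\eta)h(\epsilon')<(1-\eta/2)h(\epsilon),\qquad\gamma(1+\epsilon')>1+\epsilon .$$
Set
$$\ell=\lceil(1+\epsilon')T/N\rceil,\quad p=\Pr\{\mathrm{Bin}(T,1/N)=\ell\},\quad\alpha=\Delta^{-5/2},\quad u=\lceil2r/\alpha\rceil .$$
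Then $\ell=\Theta(\Delta)$, and Stirling's formula gives $p=\exp(-(1+o(1))h(\epsilon')T/N)$. Hence, eventually,
$$np\ge se^{\eta\Delta/2}. \tag{4}$$

*Step 1: Removing clusters.* Start with $S=\emptyset$ and call all indices $t$ *active*. Two positions are *close* if they share a column of $f_t$ for at least $\alpha T$ active indices.

Suppose that some $\omega$ has $u$ close positions, and add these to $S$. For active $t$, let $y_t\le u$ count how many of them share the column of $\omega$ under $f_t$. Then $\sum_ty_t\ge\alpha Tu$. Consequently, at least $\alpha T/2$ active indices have $y_t\ge\alpha u/2\ge r$. These permutations are overloaded, and we make their indices inactive.

Repeat this as long as possible. There are at most $2/\alpha$ rounds, which add $O(k/\alpha^2)=O(s\Delta^5/N)=o(s)$ points. Afterwards, every position has fewer than $u$ close positions.

*Step 2: Random target columns.* For each active $t$, choose $j_t\in[N]$ uniformly and set $Z_{t\omega}=\mathbf 1\{f_t(\omega)=j_t\}$. For inactive $t$, let the $Z_{t\omega}$ be Bernoulli variables of mean $1/N$. All these choices are independent. Define
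$$F=\Big\{\omega:\sum_{t=1}^TZ_{t\omega}=\ell\Big\}.$$
Then $\mathrm E|F|=np$. Add each point of $F$ to $S$ independently with probability $\theta=\gamma s/(np)$, which is at most $1$ by (4). This adds at most $\gamma s$ points in expectation.

*Step 3: Concentration in a target column.* Fix an active $t$ and condition on $j_t$. Put $\Gamma=f_t^{-1}(j_t)$, $Y=|F\cap\Gamma|$ and $b_j=\Pr\{\mathrm{Bin}(T-1,1/N)=j\}$. Since $b_{\ell-1}=p\ell N/T$, we have
$$\mathrm EY=Mb_{\ell-1}\ge ke^{\eta\Delta/2},\qquad\theta\,\mathrm EY\ge\gamma(1+\epsilon')k. \tag{5}$$

Let $\omega,\omega'\in\Gamma$ be distinct and not close. Let $D$ be the set of active $t'\ne t$ with $f_{t'}(\omega)=f_{t'}(\omega')$, so that $|D|<\alpha T$. Given $\omega\in F$, the set $V=\{t'\ne t:Z_{t'\omega}=1\}$ is a uniform $(\ell-1)$-subset of the other $T-1$ indices. Write $i=|V\cap D|$.

Given $V$, the variables $Z_{t'\omega'}$ with $t'\ne t$ are independent. Those indexed by $D$ sum to $i$, and those with an active index in $V\setminus D$ vanish. The remaining $m\ge T-1-\alpha T-\ell$ variables have mean $1/N$ or $1/(N-1)$. The probability that they sum to $j=\ell-1-i$ is at most
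$$\binom{T-1}{j}(N-1)^{-j}\Big(1-\frac1N\Big)^{m-j}=b_j\Big(1-\frac1N\Big)^{-(j+T-1-m)}\le b_j\,e^{O(\alpha\Delta)},$$
where we used $1/N\le\alpha$.

For $1\le j\le\ell$, the ratio $b_{j-1}/b_j=j(N-1)/(T-j)$ is at most a constant $\kappa\ge1$. Thus $b_{\ell-1-i}\le\kappa^ib_{\ell-1}$. Averaging over $V$ gives
$$\mathrm E\kappa^i=\sum_{a\ge0}(\kappa-1)^a\,\mathrm E\binom ia\le\sum_{a\ge0}(\kappa-1)^a\binom{\ell-1}a(2\alpha)^a\le e^{O(\alpha\Delta)}.$$
It follows that
$$\Pr\{\omega'\in F\mid\omega\in F\}\le(1+O(\alpha\Delta))\,b_{\ell-1}.$$

Equal or close pairs contribute at most $u\,\mathrm EY$ to $\mathrm EY^2$. Therefore, by (5),
$$\frac{\operatorname{Var}Y}{(\mathrm EY)^2}\le O(\alpha\Delta)+\frac u{\mathrm EY}=O(\Delta^{-3/2}).$$
Apply Chebyshev's inequality to $Y$ and the Chernoff bound to the sampling in Step 2. Since $\gamma(1+\epsilon')>1+\epsilon$, the sample overloads $f_t$ except with probability
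$$O(\Delta^{-3/2})+e^{-\Omega(k)}=O(\Delta^{-3/2}).$$

*Step 4: The remaining permutations.* For every permutation not yet overloaded, add $r$ points from one of its columns. The expected number of points added is $O(Tr\Delta^{-3/2})=O(s\Delta^{-1/2})$.

Adding points never removes an overload, so the final set overloads every permutation. Its expected size is at most $(\gamma+o(1))s<s$, so some outcome is a support. Hence $T^*>T$ eventually. Since $\eta$ was arbitrary, the lower bound follows. ∎

## Appendix B: Proof of Lemma 4

First suppose that $T\le\Delta/2$. Divide $[N]$ into two sets of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. By the pigeonhole principle, there is a set of at least $n2^{-T}\ge s$ positions on which each $f_t$ takes values in only one of the two. The uniform distribution on these positions misses at least $N/3$ columns of each map, and (3) follows.

Now suppose that $T>\Delta/2$. Put $\rho=\sqrt{\Delta/(8T)}\le1/2$ and $\delta=10\epsilon$. Under a probability measure $P$, let the variables $\xi_{tj}$ be independent and uniform on $[-\rho,\rho]$. Define
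$$w(\omega)=\prod_{t=1}^T(1+\xi_{t,f_t(\omega)}),\qquad Z=\frac1n\sum_\omega w(\omega),\qquad\mu(\omega)=\frac{w(\omega)}{nZ}.$$
Since $\mathrm E_PZ=1$, the formula $dQ=Z\,dP$ defines a probability measure. We show that, with positive $Q$-probability, $\mu$ is unbalanced for every map and close to an *$s$*-source.

*Step 1: One map is unlikely to be balanced.* Fix $t$ and condition on all $\xi_{t'j}$ with $t'\ne t$. Let $p_j$ be the mass of $f_t^{-1}(j)$ under the normalized weights with the $t$-th factor omitted. Then
$$\mu(f_t^{-1}(j))=\frac{p_j(1+\xi_{tj})}z,\qquad z=1+\sum_jp_j\xi_{tj}\in[1-\rho,1+\rho].$$
The conditional density of $Q$ with respect to $P$ is $z\le3/2$.

Let $\mathcal B_t$ be the event that $\sum_j|\mu(f_t^{-1}(j))-1/N|\le\delta$. It implies
$$\sum_j|p_j(1+\xi_{tj})-z/N|\le3\delta/2. \tag{6}$$
Let $I=\{j:p_j\ge1/(6N)\}$ and $m=|I|$. Every $j\notin I$ contributes at least $1/(4N)$ to (6). Hence $\mathcal B_t$ is impossible unless $m\ge N-6\delta N\ge N/2$.

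Put $y=66\delta/\rho$ and assume for now that $y\le1$. The value $z$ lies within $\delta/2$ of one of at most $3\rho/\delta$ fixed numbers $z_0$. For each $z_0$, inequality (6) confines $(\xi_{tj})_{j\in I}$ to a fixed $\ell_1$ ball of radius $12N\delta$. This ball has $P$-probability at most
$$\frac{(24N\delta)^m}{m!\,(2\rho)^m}\le\Big(\frac{24e\delta}\rho\Big)^m\le y^m .$$
Since $y\ge\delta$ and $\delta^{-\delta}\le e^{1/e}$, we obtain
$$Q(\mathcal B_t)\le\frac32\cdot\frac{198}y\cdot y^{N-6\delta N}\le297e^{6N/e}y^{N-1}\le(C_1\epsilon/\rho)^{N-1}$$
for an absolute constant $C_1\ge660$. The final bound is trivial when $y>1$.

Summing over $t$ gives
$$Q\Big(\bigcup_t\mathcal B_t\Big)\le T^{(N+1)/2}\Big(\frac{8C_1^2\epsilon^2}\Delta\Big)^{(N-1)/2}\le c^{(N+1)/2}(8C_1^2)^{(N-1)/2}.$$
For a small absolute $c$, this is at most $1/4$ for all $N\ge2$.

*Step 2: Removing large point masses.* Let $W=n^{-1}\sum_\omega w(\omega)^2$. Then
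$$\mathrm E_Q(W/Z)=\mathrm E_PW=(1+\rho^2/3)^T\le e^{\Delta/24}.$$
Hence $Q\{W/Z>4e^{\Delta/24}\}\le1/4$. Also $Q\{Z<1/4\}\le1/4$. Thus some outcome avoids every $\mathcal B_t$ and satisfies
$$n\sum_\omega\mu(\omega)^2=W/Z^2\le16e^{\Delta/24}.$$

For this outcome, the points with $\mu(\omega)>1/(2s)$ have total mass at most
$$2s\sum_\omega\mu(\omega)^2\le32e^{1-23\Delta/24}\le\epsilon,$$
because $\Delta\ge2\ln(1/\epsilon)$ and $\epsilon\le\epsilon_0$. Condition $\mu$ on the complement of these points to obtain $\nu$. Then $\nu$ is an $s$-source and $\|\nu-\mu\|_1\le2\epsilon$. The left side of (3) is therefore at least $\delta-2\epsilon=8\epsilon$. ∎

## Appendix C: Proof of the Second Part of Proposition 4

Choose an even integer $L$ with $\epsilon^{-1/3}\le L\le\epsilon^{-1/3}+2$. The assumptions give $L\le\epsilon s\le M$ and $L\epsilon\le1$.

Divide the rows into blocks $B_1,\dots,B_L$ of $\lfloor M/L\rfloor$ rows each, and a remainder $B_0$ of fewer than $L$ rows. For $|S|=s$, put $s_l=|S\cap B_l|$. Call $S$ *spread* if $s_l\le2s/L$ for all $l\ge1$, and *concentrated* otherwise. We build one codebook for each kind of support and take their union.

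*Case 1: Spread supports.* Let $\phi_0$ be the identity permutation. For $0\le l\le L$, obtain $\phi_{l+1}$ from $\phi_l$ by swapping the two entries in every row of $B_l$. Include these $L+2$ permutations in the codebook.

Since $\phi_{L+1}=-\phi_0$, some $l$ satisfies $\phi_l(S)\phi_{l+1}(S)\le0$. If $l=0$, the two values differ by at most $2L\le2\epsilon s$, so one of the two permutations balances $S$.

For $l\ge1$, consider a division of the rows of $B_l$ into $R=\lceil12/(L\epsilon)\rceil$ batches. Swapping one batch at a time gives a path from $\phi_l$ to $\phi_{l+1}$. Call the division *good* if every batch has at most $\epsilon s$ rows meeting $S$. The steps of its path then have magnitude at most $2\epsilon s$.

Assign the rows to batches independently and uniformly. For a spread support, the number of rows in a batch that meet $S$ is binomial with mean at most $\epsilon s/6$. By the Chernoff bound, the division fails to be good with probability at most $R2^{-\epsilon s}\le e^{-\epsilon s/2}$.

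Goodness depends only on $S\cap B_l$, which has at most $2s/L$ elements among at most $n/L$ positions. The number of such sets is at most
$$(1+s/n)^{n/L}(n/s)^{2s/L}\le e^{2s\Delta/L}.$$
By Lemma 1, at most $1+4\Delta/(L\epsilon)$ divisions of $B_l$ include a good one for every spread support.

Include the corresponding paths for all $l\ge1$. A good path in the block where the sign changes balances $S$. The number of permutations used in this case is
$$O\Big(L\cdot\frac1{L\epsilon}\cdot\frac\Delta{L\epsilon}\Big)=O\Big(\frac\Delta{L\epsilon^2}\Big). \tag{7}$$

*Case 2: Concentrated supports.* For $\sigma\in\{\pm1\}^L$ with zero sum, let $g_\sigma$ equal $\sigma_l$ on $B_l$ for $l\ge1$, and equal $\phi_0$ on $B_0$. Its two columns have equal size, and
$$g_\sigma(S)=\sum_{l=1}^L\sigma_ls_l+\phi_0(S\cap B_0).$$

A concentrated support has indices $a,b\ge1$ with $s_a>2s/L$ and $s_b\le s/L$. For uniform $\sigma$, we have $\sigma_a\ne\sigma_b$ with probability at least $1/2$. On this event, exchanging these two signs changes $g_\sigma(S)$ by more than $2s/L$. Hence
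$$\Pr\{|g_\sigma(S)|\ge s/L\}\ge1/4. \tag{8}$$

The event in (8) is a union of two disjoint halfspaces in $\mathbb R^L$, and halfspaces have VC dimension $L+1$. By the Vapnik–Chervonenkis theorem [16], there is a list $\Sigma$ of $q=O(L)$ zero-sum sign vectors whose empirical distribution approximates the probability of every halfspace to within $1/16$. Fix such a list. For every concentrated support, at least $q/8$ of its members satisfy $|g_\sigma(S)|\ge s/L$.

Let $\beta_j=2^j/L$ for the integers $j\ge0$ with $\beta_j\le1$. Since $\sum_{j\ge0}2^{-j/4}<8$, every concentrated support has a scale $j$ at which at least $2^{-j/4}q/64$ members of $\Sigma$ satisfy
$$\beta_js\le|g_\sigma(S)|\le2\beta_js .$$
Assign the support to one such scale.

Fix $j$. Apply Lemma 5 with $\beta=\beta_j$, independently for each $g_\sigma$ with $\sigma\in\Sigma$. Its assumptions hold because $\beta_j\ge1/L\ge\epsilon$, and because $\epsilon s/L$ is at least a large constant times $\ln(1/\epsilon)$. The combined list has $O(q\sqrt{\beta_j/\epsilon})$ members. It fails on a support assigned to scale $j$ with probability at most $e^{-v_j}$, where
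$$v_j=2^{-j/4}q\epsilon\beta_js/1024 .$$

Since $q\epsilon=O(1)$, we have $v_j=O(s)$. Lemma 1 therefore shows that $O(s\Delta/v_j)$ copies of the combined list balance all supports assigned to scale $j$. These copies contain
$$O\big(2^{j/4}\Delta\epsilon^{-3/2}\beta_j^{-1/2}\big)=O\big(2^{-j/4}\sqrt L\,\Delta\epsilon^{-3/2}\big)$$
permutations. Summing over $j$ and adding (7) gives
$$T^*=O\Big(\frac\Delta{L\epsilon^2}+\frac{\sqrt L\,\Delta}{\epsilon^{3/2}}\Big)=O(\Delta\epsilon^{-5/3}).\qquad∎$$
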